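# Robust Orthogonal Iteration for Exact Tensor Completion under Adversarial Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Shang, Fan, Cheng and Cheng bound the error of their tensor completion method by the full noise level plus two additive terms. For an $N$th-order tensor of side $I$, their bound needs about $I^{N-1}$ samples, and it stays positive without noise. We give a polynomial-time method that needs $O(I^{N/2}\log^2 I)$ samples for fixed rank $r$ and coherence $\mu$. It succeeds even if an adversary who has seen the sample replaces a fraction $c(\mu r)^{-(N-1)}$ of the samples in every slice. If the other samples are exact, the iterates converge linearly to the true tensor. Otherwise the error is proportional to their noise level, whatever the size of the outliers. No condition number or minimum singular value enters. The tolerated fraction is optimal up to a constant depending on $N$, and the error caused by the outliers is optimal up to a logarithmic factor.

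## 1 Introduction

Multiway data in vision, signal processing and network analysis are usually incomplete, and some of the recorded values are wrong. Low-rank tensor completion (LRTC) tries to restore such data from a small sample of entries.

Liu et al. [1] penalize the Schatten 1-norm of the core of a Tucker decomposition and solve the resulting model by generalized higher-order orthogonal iteration (gHOI). Their recovery guarantee, Theorem 4 of [1], applies once about $RI^{N-1}\log I$ entries are observed, where $R$ bounds the ranks. They leave robust LRTC for future work.

Later work lowered the sample size. Square unfolding gives the exponent $\lceil N/2\rceil$ [2]. An atomic norm gives linear dependence on $I$, with no known efficient algorithm [5]. The efficient methods at the scale $I^{N/2}$ are of two kinds.

- Barak and Moitra [3] and Foster and Risteski [4] allow general noise at order three. Their bounds keep an additive term proportional to the size of the entries.
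- The methods of [6–10] give exact recovery from clean samples or sharp rates under independent noise. The initializations of [7–9] use pairs of samples on a common fiber. With $m$ samples, the expected fraction lying in such a pair is at most $Nm/I^{N-1}$. At $m\approx I^{N/2}$, deleting a vanishing fraction of the data therefore removes all these pairs.

Gross errors have been studied mostly with more data. Huang et al. [11] handle randomly placed outliers with about $I^{N-1}$ samples. The guarantees of [12–14] for low-rank plus sparse Tucker models depend on the condition number. For matrices, a corrupted fraction $c/(\mu r)$ per row and column can be tolerated [15, 17]. For rank-one sign tensors with random flips, the problem is planted XOR [20, 21].

We address two difficulties together: removing the additive error, and doing so when the corruption depends on the sample. To our knowledge, ours is the first polynomial-time exact recovery guarantee for incoherent Tucker tensors under such corruption at the scale $I^{N/2}$. We also determine the order $(\mu r)^{-(N-1)}$ of the largest tolerable fraction.

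Several ingredients have precedents. Our semidefinite set encodes the Cauchy–Schwarz certificate of [3], and Theorem 1 plays the role that a norm comparison for orthogonal tensors plays in [4]. Trimming large residuals follows robust PCA [15, 16]. Repairing an approximate completion by regression appears for matrices in [18], and rounding a relaxed, constrained projector appears in [19].

## 2 Notations and Background

Fix $N\ge3$ and $I\ge2$, and put $L=\log(eI)$. Positive constants $c,C,C_0,\dots$ depend only on $N$. A tensor is a function on $[I]^N$, and its slice $(n,i)$ is its restriction to $x_n=i$. For tensors of any order, including vectors, $\|\cdot\|_2$ is the **root mean square** of the entries. We write $|v|$ for Euclidean length, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_*$ for the Schatten 1-norm.

### 2.1 Tensor Decompositions and Ranks

The ranks of $\mathcal X$ are those of its unfoldings $\mathcal X_{(n)}$. We call $\mathcal X$ **$k$-incoherent**, where $k\ge1$, if the orthogonal projector onto the column space of each $\mathcal X_{(n)}$ has diagonal entries at most $k/I$. Its ranks are then at most $k$. Rank $r$ and coherence $\mu$ correspond to $k=\mu r$. We put
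$$\gamma=k^{(N-1)/2}.$$

If $\mathcal F$ has order $j$ and all rows of $M_1,\dots,M_j$ have length at most $\sqrt{k/I}$, then Cauchy–Schwarz gives
$$\|\mathcal F\times_1M_1\cdots\times_jM_j\|_\infty\le k^{j/2}\|\mathcal F\|_2. \tag{1}$$
This applies to projectors with diagonal at most $k/I$.

### 2.2 Low-Rank Tensor Completion

Let $\mathcal D$ be the true tensor. For an estimate $\mathcal A$, put $\mathrm{RMSE}=\|\mathcal A-\mathcal D\|_2$. Given $m$ entries of $\mathcal D+\mathcal E$, bounded by $\beta$, Theorem 4 of [1] states that a KKT point of their model satisfies
$$\mathrm{RMSE}\le\|\mathcal E\|_2+C\beta\Big(\frac{RI^{N-1}\log I^{N-1}}{m}\Big)^{1/4}+\frac{N\sqrt R}{c_{\mathcal A}\lambda\sqrt m}. \tag{2}$$
Here $\lambda$ is the regularization parameter and $c_{\mathcal A}$ depends on the KKT point.

We use the following model. Fix $\mathcal D$ with $\|\mathcal D\|_\infty\le\beta$. Draw $m\le I^N$ independent uniform positions $x_t$, $t\in\Omega=[m]$. Put $\Delta=m/I$ and $\Omega_{n,i}=\{t\in\Omega:x_{t,n}=i\}$. The values are
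$$y_t=\mathcal D(x_t)+\xi_t+\varepsilon_t,$$
where the $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the positions.

Weights in $[0,1]$ on a list of positions are **$\alpha$-sparse** if every slice carries total weight at most $\alpha\Delta$. A set is $\alpha$-sparse if its indicator is. Knowing $\mathcal D$ and all $(x_t,\xi_t)$, an adversary does three things.

1. It chooses $\varepsilon$, subject to $\sum_{t\in\Omega_{n,i}}\varepsilon_t^2\le\nu^2\Delta$ for every slice.
2. It deletes an $\alpha$-sparse set $O^-\subseteq\Omega$.
3. It inserts an $\alpha$-sparse set $O^+$ of new pairs $(x_t,y_t)$ with arbitrary values.

Let $S=\Omega\setminus O^-$. The algorithm receives the pairs in $S\cup O^+$ and the model parameters. It is not told which pairs were inserted. For $0<\alpha\le1$ we write $\bar\alpha=\alpha\sqrt{\log(e/\alpha)}$, and $\bar\alpha=0$ for $\alpha=0$.

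## 3 Robust Orthogonal Iteration

### 3.1 Formulation

We need a tractable convex set that contains the current error at a scale proportional to its RMSE.

**Definition 1.** *An envelope of $\mathcal X$ is a family of vectors $\varphi_n\ge0$ with $|\mathcal X(x)|\le\sum_n\varphi_n(x_n)$ for all $x$. The norm $\|\mathcal X\|_{\rm env}$ is the least value of $\sum_n\|\varphi_n\|_2$ over all envelopes.*

By Minkowski's inequality, $\|\mathcal X\|_2\le\|\mathcal X\|_{\rm env}$, and all $\alpha$-sparse weights $w$ satisfy
$$\frac1m\sum_tw_t\mathcal X(x_t)^2\le\alpha\|\mathcal X\|_{\rm env}^2. \tag{3}$$

Let $h=\lfloor N/2\rfloor$ and $J=I^h$. For a $J^2\times J^2$ matrix $M$, define $M^\Gamma[(u,u'),(v,v')]=M[(u,v),(u',v')]$.

**Definition 2.** *For $\rho\ge1$, the set $\mathcal K_\rho$ consists of the tensors with $\|\mathcal X\|_{\rm env}\le1$ that satisfy the following condition.*

- *If $N$ is even, the $J\times J$ unfolding of $\mathcal X$ has Schatten 1-norm at most $\rho^{h/2}J$.*
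- *If $N$ is odd, $\mathcal X=\sum_{n=1}^N\mathcal Y^n$, where for each $n$ the mode-$n$ slices $Y_1,\dots,Y_I\in\mathbb R^{J\times J}$ of $\mathcal Y^n$ admit $M,s_1,\dots,s_I$ with*
$$\begin{pmatrix}M&\operatorname{vec}Y_i\\(\operatorname{vec}Y_i)^T&s_i\end{pmatrix}\succeq0\ \ \forall i,\qquad\sum_is_i\le I,\qquad\operatorname{diag}M\le\rho,\qquad\|M^\Gamma\|_*\le\rho^{h+1}J^2. \tag{4}$$

The set $\mathcal K_\rho$ is compact, convex and symmetric. It has a semidefinite description of size $I^{O(N)}$.

**Theorem 1.** *(I) Suppose that $\mathcal Y$ has ranks at most $\rho$ and that $|\mathcal Y(x)|\le\varphi(x_n)$ for some $n$ and some $\varphi$ with $\|\varphi\|_2\le1$. Then $\mathcal Y\in\mathcal K_\rho$.*

*(II) If $\mathcal D$ is $k$-incoherent and $\mathcal A$ is $2k$-incoherent, then*
$$\mathcal D-\mathcal A\in C_0\gamma\|\mathcal D-\mathcal A\|_2\,\mathcal K_{3k},\qquad C_0=(3\sqrt2)^{N-1}.$$

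Appendix A gives the proof. By (3) and part (II), an $\alpha$-sparse set carries at most $C_0^2\alpha k^{N-1}$ times the squared error. This explains the corruption threshold.

### 3.2 An Algorithm with a Radius-Decreasing Scheme

The algorithm keeps a Tucker decomposition $\mathcal A$ with an RMSE bound $\delta$. It also keeps a tensor $\mathcal Z$ with an entrywise error bound $b$.

**Updating the completed tensor: $\mathrm{Fit}(\mathcal A,u,\mathcal Z,b)$.** Put $r_t=y_t-\mathcal A(x_t)$. Choose $\alpha$-sparse weights $w$ on the received samples that maximize $\sum_tw_tr_t^2$, which is a linear program. Put $z_t=y_t-w_tr_t$ and return a solution of
$$\min_{\mathcal B}\sum_{t\in S\cup O^+}(z_t-\mathcal B(x_t))^2\quad\text{s.t.}\quad\mathcal B-\mathcal A\in u\mathcal K_\rho,\quad\|\mathcal B-\mathcal Z\|_\infty\le b. \tag{5}$$
If (5) is infeasible, return $\mathcal A$.

**Updating the factors and the core: $\mathrm{Orth}(\mathcal B)$.** For each $n$, solve
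$$\min_Q\ \operatorname{tr}\big((\mathrm{Id}-Q)\mathcal B_{(n)}\mathcal B_{(n)}^T\big)\quad\text{s.t.}\quad0\preceq Q\preceq\mathrm{Id},\quad\operatorname{diag}Q\le k/I. \tag{6}$$
Let $U_n$ be an orthonormal basis of the eigenspaces of $Q$ with eigenvalues at least $1/2$. Return $\mathcal G\times_1U_1\cdots\times_NU_N$, where $\mathcal G=\mathcal B\times_1U_1^T\cdots\times_NU_N^T$.

**Updating the slices: $\mathrm{Refit}(\mathcal A)$.** For a given mode $n$ and $q\in\mathbb R^I$, let $q\mathcal A$ be the combination of the mode-$n$ slices of $\mathcal A$ with coefficients $q$. We evaluate it at $x$ by ignoring $x_n$. Let row $i$ of $Q_n$ solve
$$\min_q\sum_{t\in S\cup O^+:\,x_{t,n}=i}|y_t-(q\mathcal A)(x_t)|\quad\text{s.t.}\quad|q|^2\le k/I. \tag{7}$$
Return $\mathcal A\times_1Q_1\cdots\times_NQ_N$.

Put
$$d_\rho=\rho^{\lceil N/2\rceil}I^{N/2}L^2,\qquad\theta=\sqrt{d_\rho/m},\qquad\Lambda=k\gamma^5.$$
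The constants $C_1,C_2$ below are fixed in Appendix D.

---

**Algorithm 1** Robust orthogonal iteration, with $\rho=3k$

1. Set $\mathcal Z=0$ and $b=\beta$. Run steps 2–4 for $j$ phases.
2. Set $\mathcal A=\mathrm{Orth}(\mathcal Z)$ and $\delta=(1+\sqrt{2N})b$.
3. Repeat $\lceil\log_2m\rceil$ times:
 - $\mathcal A\leftarrow\mathrm{Orth}(\mathrm{Fit}(\mathcal A,C_0\gamma\delta,\mathcal Z,b))$;
 - $\delta\leftarrow\delta/2+C_1\big(\nu+\gamma\sigma\bar\alpha+\gamma(\sigma+b)\theta\big)$.
4. Set $\mathcal Z\leftarrow\mathrm{Refit}(\mathrm{Refit}(\mathcal A))$ and $b\leftarrow b/2+C_2\Lambda(\nu+\sigma)$.

**Output:** $\mathcal A$, its factors and core, and $\mathcal Z$.

---

Every phase uses the same data and solves $O(NI+N\log m)$ convex programs of size $I^{O(N)}$. As is customary, we treat these programs and the eigendecompositions as solved exactly.

## 4 Theoretical Analysis

Put $m_0=k^{7N}I^{N/2}L^2$. For a small constant $c$ and a large constant $C$, consider the conditions
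$$\mathcal D\text{ is }k\text{-incoherent},\qquad\alpha\le c\,k^{-(N-1)},\qquad m\ge Cm_0. \tag{8}$$
Theorems 2 and 3 hold with probability at least $1-I^{-10}$ over $(x_t,\xi_t)_{t\in\Omega}$, simultaneously for all actions of the adversary and all $j\ge1$.

### 4.1 Convergence Analysis

**Theorem 2.** *Under (8), Algorithm 1 maintains $\|\mathcal A-\mathcal D\|_2\le\delta$ and $\|\mathcal Z-\mathcal D\|_\infty\le b$. After $j$ phases,*
$$\|\mathcal Z-\mathcal D\|_\infty\le2^{-j}\beta+2C_2\Lambda(\nu+\sigma).$$
*In particular, if $\nu=\sigma=0$, the iterates converge linearly to $\mathcal D$ in every entry.*

### 4.2 Recovery Guarantee

Part (II) of the next theorem is our main result.

**Theorem 3.** *(I) Suppose that $\mathcal D$ has ranks at most $R$ and that $m\ge d_R$. Then $\mathrm{Fit}(0,\beta,0,\beta)$ with $\rho=R$ satisfies*
$$\mathrm{RMSE}\le C\nu+C\sqrt{\beta(\beta+\sigma)}\,\Big(\sqrt{\bar\alpha}+(d_R/m)^{1/4}\Big).$$

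*(II) Under (8), the output $\mathcal A$ of $j$ phases satisfies*
$$\mathrm{RMSE}\le C\Big(\nu+\sigma k^{(N-1)/2}\alpha\sqrt{\log(e/\alpha)}+\sigma\sqrt{m_0/m}\Big)+2^{-j}\beta. \tag{9}$$

Appendices B–D prove Theorems 2 and 3. Part (I) needs no incoherence and allows a direct comparison with (2). At $\alpha=0$ it is a Tucker analogue of the bound in [3].

Part (II) removes the last two terms of (2). For purely Gaussian noise, it replaces the first term, which is about $\sigma$, by a term decaying as $m^{-1/2}$. The entry bound $\beta$ affects only the number of phases, and the outlier values do not appear at all.

With complete data, the same threshold holds for every $k$.

**Corollary 1.** *Suppose that every entry of $\mathcal D+\varepsilon$ is observed once, where $\mathcal D$ is $k$-incoherent and $\|\varepsilon\|_2\le\nu$. Suppose also that at most a fraction $\alpha\le ck^{-(N-1)}$ of each slice is overwritten. Start from $\mathcal A=0$ and iterate $\mathcal A\leftarrow\mathrm{Orth}(z)$, with $z$ as in Fit. After $j$ steps, $\mathrm{RMSE}\le C\nu+2^{-j}\|\mathcal D\|_2$.*

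### 4.3 Lower Bounds

**Theorem 4.** *Let the integer $k$ divide $I$, let $\Delta\ge CL$, and let $\beta\ge\nu+2\sigma$. Fix any estimator. Each statement below holds with probability at least $1/3$ for some $k$-incoherent $\mathcal D$ with $\|\mathcal D\|_\infty\le\beta$ and some adversary.*

*(I) $\mathrm{RMSE}\ge\nu/4$.*

*(II) $\mathrm{RMSE}\ge\sigma k^{(N-1)/2}\alpha/2$, if $CL/\Delta\le\alpha\le2k^{-(N-1)}$.*

*(III) $\mathrm{RMSE}\ge\beta/(2\gamma)$, if $\alpha\ge\max\{CL/\Delta,\,2k^{-(N-1)}\}$, even when $\nu=\sigma=0$.*

The proof is in Appendix E. Thus the corruption threshold and the first term of (9) are optimal up to constants. The second term is optimal up to $\sqrt{\log(e/\alpha)}$.

The exponent $N/2$ is optimal only conditionally. For $k=1$, our model contains rank-one sign tensors whose samples are flipped independently with a small constant probability. A polynomial-time method using $I^{N/2-\epsilon}$ samples would therefore solve planted noisy $N$-partite XOR below its conjectured computational threshold; see [3, 20].

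## 5 Conclusions

For fixed rank and coherence, $O(I^{N/2}\log^2I)$ samples suffice for exact completion under adversarial corruption, up to the optimal order of the corrupted fraction.

The result has limits. It concerns a new estimator that costs much more per iteration than gHOI, and we report no experiments. The power of $k$ in $m_0$ is not optimized. For uncorrupted data with a strong signal, [8] obtains a smaller Gaussian term. It remains open whether our guarantee can be attained in time nearly linear in $m$.

# Supplementary Materials

For a set $T$ of samples, write $\langle f,g\rangle_T=\frac1m\sum_{t\in T}f_tg_t$ and $\|f\|_T^2=\langle f,f\rangle_T$. In these expressions, tensors are evaluated at $x_t$. The mode projectors of $\mathcal D$ are $P_1,\dots,P_N$, and a matrix with subscript $n$ acts on mode $n$.

## Appendix A: Proof of Theorem 1

**I.** We have $\|\mathcal Y\|_2\le\|\mathcal Y\|_{\rm env}\le1$. If $N$ is even, the square unfolding has rank at most $\rho^h$ and Frobenius norm at most $J$, which proves the claim.

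Let $N$ be odd. Put $X_i=Y_i/\varphi(i)$ for the mode-$n$ slices, with $X_i=0$ if $\varphi(i)=0$. Each $X_i$ has rank at most $\rho^h$ and entries in $[-1,1]$. The vectors $a_i=\operatorname{vec}X_i$ span a space of dimension at most $\rho$. The Kiefer–Wolfowitz theorem [22] gives a probability vector $\pi$ with
$$a_ia_i^T\preceq M:=\rho\sum_l\pi_la_la_l^T\quad\text{for all }i.$$
Then $\operatorname{diag}M\le\rho$. Moreover, $(a_la_l^T)^\Gamma=X_l\otimes X_l$ has Schatten 1-norm $\|X_l\|_*^2\le\rho^hJ^2$. So (4) holds with $s_i=\varphi(i)^2$. Take the other summands in Definition 2 to be zero.

**II.** Let $\mathcal E=\mathcal D-\mathcal A$, and let $P'_n$ be the mode projectors of $\mathcal A$. Operators on different modes commute, so
$$(\mathrm{Id}-P_n)(\mathrm{Id}-P'_l)\mathcal E=0\qquad(n\ne l).$$
Let $\Pi$ be a product of these projectors on distinct modes. If $\Pi$ uses neither mode $n$ nor mode $l$, it follows that
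$$\Pi\mathcal E=P_n\Pi\mathcal E+P'_l\Pi\mathcal E-P_nP'_l\Pi\mathcal E.$$
Start from the empty product and expand until every product uses at least $N-1$ modes. This writes $\mathcal E$ as a sum of at most $3^{N-1}$ tensors $\mathcal Y=\pm\Pi\mathcal E$.

Each $\mathcal Y$ has ranks at most $3k$ and satisfies $\|\mathcal Y\|_2\le\|\mathcal E\|_2$. Choose $n$ so that $\Pi$ uses all modes other than $n$. Applying (1) to the mode-$n$ slices gives
$$|\mathcal Y(x)|\le\varphi(x_n):=(2k)^{(N-1)/2}\|Y_{x_n}\|_2,\qquad\|\varphi\|_2\le(2k)^{(N-1)/2}\|\mathcal E\|_2.$$
Part (I) and convexity finish the proof. $\square$

## Appendix B: Properties of the Sample

Put $p=\lceil L\rceil\ge2$. We use three standard facts.

- **Gaussian series [23].** Let $Z=\sum_tg_te_{u_t}e_{v_t}^T\in\mathbb R^{J\times J}$, with independent standard Gaussians $g_t$ and at most $\omega$ terms in any row or column. Then $\Pr(\|Z\|\ge s)\le2Je^{-s^2/(2\omega)}$.
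- **Matrix Rosenthal inequality [24, Theorem A.1, after dilation].** Let $V_i$ be independent, symmetrically distributed matrices with dimensions at most $I^N$. Put $v=\max\{\|\sum\mathbb EV_iV_i^T\|,\|\sum\mathbb EV_i^TV_i\|\}$. Then
$$\Big\|\,\big\|\textstyle\sum_iV_i\big\|\,\Big\|_{L^p}\le C\sqrt{Lv}+CL\,\big\|\max_i\|V_i\|\big\|_{L^p}.$$
- **Binomial maxima.** By Chernoff's bound, the maximum of $I^{O(1)}$ binomial variables with means at most $a$ has $L^p$ norm at most $C(a+L)$.

**Lemma 1.** *Let $m\ge d_\rho$, and let $g$ be a standard Gaussian vector independent of the positions. Then*
$$\Big\|\sup_{\mathcal X\in\mathcal K_\rho}\langle g,\mathcal X\rangle_\Omega\Big\|_{L^p}\le C\theta.$$

*Proof.* Let $N$ be even, and let $Z$ be the square unfolding of the tensor that places $g_t$ at $x_t$, adding repeated positions. The first and third facts bound the $L^p$ norm of $\|Z\|^2$ by $CLm/J$. The supremum is at most $\rho^{h/2}J\|Z\|/m$, which gives the claim.

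Let $N$ be odd. It suffices to treat one summand $\mathcal Y^n$. Write $x_t=(i_t,u_t,v_t)$ with $i_t=x_{t,n}$, and put
$$E_t=e_{u_t}e_{v_t}^T,\qquad Z_i=\sum_{t:\,i_t=i}g_tE_t,\qquad W=\sum_{t\ne t',\ i_t=i_{t'}}g_tg_{t'}E_t\otimes E_{t'}.$$
By (4) and Cauchy–Schwarz,
$$\Big(\sum_i\langle Z_i,Y_i\rangle\Big)^2\le I\sum_i(\operatorname{vec}Z_i)^TM\operatorname{vec}Z_i\le I\Big(\rho\sum_tg_t^2+\rho^{h+1}J^2\|W\|\Big). \tag{10}$$

Split $\Omega$ in two by independent fair coins, and write $Z_i=Z_i'+Z_i''$ accordingly. Then $W$ is four times the expectation of $\sum_iZ_i'\otimes Z_i''$ over the coins.

Condition on the coins and all $i_t$. The matrices $V_i=Z_i'\otimes Z_i''$ are independent and symmetrically distributed. Their variance parameter satisfies $v\le\sum_i|\Omega_{n,i}|^2/J^2$. Over all the randomness, the first and third facts give
$$\|\sqrt v\|_{L^p}\le\frac{Cm}{\sqrt I\,J},\qquad\big\|\max_i\|V_i\|\big\|_{L^p}\le CL\Big(\frac m{IJ}+L\Big).$$
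Apply Rosenthal's inequality conditionally, and then Jensen's inequality. Since $\sqrt I\,J=I^{N/2}$ and $m\ge LI^{N/2}$, the $L^p$ norm of $\|W\|$ is at most $CL^2m/I^{N/2}$. Hence the right side of (10) has $L^p$ norm at most $Cmd_\rho$. $\square$

**Lemma 2.** *If $m\ge d_\rho$, then with probability at least $1-I^{-10}/2$ the following hold for all $\mathcal X\in\mathcal K_\rho$ and all $\alpha$-sparse weights $w$ on $\Omega$:*
$$|\langle\xi,\mathcal X\rangle_\Omega|\le C\sigma\theta, \tag{11}$$
$$\|\mathcal X\|_2^2\le\|\mathcal X\|_\Omega^2+C\theta(1+\|\mathcal X\|_\infty), \tag{12}$$
$$\frac1m\sum_tw_t\xi_t^2\le C\sigma^2\zeta^2,\qquad\zeta^2:=\alpha\log(e/\alpha)+\theta^2. \tag{13}$$

*Proof.* Lemma 1 and Markov's inequality for the $p$th moment give (11).

Inequality (12) is trivial if $\|\mathcal X\|_\infty>1/\theta$, because $\|\mathcal X\|_2\le1$. Fix a power of two $\tau\in[1,2/\theta]$. Let $G_\tau$ be the supremum of $\|\mathcal X\|_2^2-\|\mathcal X\|_\Omega^2$ over $\mathcal X\in\mathcal K_\rho$ with $\|\mathcal X\|_\infty\le\tau$. Symmetrization, contraction, the comparison of Rademacher with Gaussian averages, and Lemma 1 give $\mathbb EG_\tau\le C\tau\theta$.

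Each function $\mathcal X^2$ in this class is bounded by $\tau^2$ and has variance at most $\tau^2$. Talagrand's inequality [25, Chapter 12] gives, with probability at least $1-e^{-s}$,
$$G_\tau\le2\mathbb EG_\tau+C\tau\sqrt{s/m}+C\tau^2s/m.$$
For $s=CL$, the right side is at most $C'\tau\theta$. A union bound over the $O(L)$ values of $\tau$ proves (12).

For (13), assume $\alpha,\sigma>0$ and put $a=\lceil\alpha m\rceil$. The weighted sum is at most the sum of the $a$ largest $\xi_t^2$. There are at most $(em/a)^a$ sets of size $a$, and $\mathbb Ee^{\xi_t^2/(4\sigma^2)}=\sqrt2$. A union bound shows that this sum is at most $C\sigma^2(a\log(em/a)+L)$ with the required probability. This gives (13), since $\log m\le NL$ and $L/m\le\theta^2$. $\square$

For $n\ne l$, define the $I\times I$ matrix $H_{nl}(i,i')=|\Omega_{n,i}\cap\Omega_{l,i'}|/\Delta$.

**Lemma 3.** *Under (8), with probability at least $1-I^{-10}/2$, the following hold for all $n\ne l$ and all $i$:*
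$$|\Omega_{n,i}|\le2\Delta,\qquad\sum_{t\in\Omega_{n,i}}|\xi_t|\le C\sigma\Delta,\qquad\|H_{nl}-\mathbf1\mathbf1^T/I\|\le I^{-1/4}. \tag{14}$$
*On the same event, every $\mathcal F$ in the span of the mode-$n$ slices of $\mathcal D$ satisfies*
$$\frac1\Delta\sum_{t\in\Omega_{n,i}}|\mathcal F(x_t)|\ge\frac{\|\mathcal F\|_2}{2\gamma}. \tag{15}$$

*Proof.* The first two bounds are scalar Chernoff bounds. The matrix in the third is a sum of independent centered matrices of norm at most $2/\Delta$, with variance parameter at most $1/\Delta$. Matrix Bernstein [23] bounds its norm by $C\sqrt{L/\Delta}$. This is at most $I^{-1/4}$, because $N\ge3$ gives $\Delta\ge C\sqrt I\,L^2$.

By (1), every $\mathcal F$ in the stated span satisfies $\|\mathcal F\|_\infty\le\gamma\|\mathcal F\|_2$. Let $\psi(x)$ list the values at $x$ of a basis of this span that is orthonormal for $\|\cdot\|_2$. Then $|\psi(x)|\le\gamma$, and
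$$\frac1\Delta\sum_{t\in\Omega}\mathbf 1\{x_{t,n}=i\}\,\psi(x_t)\psi(x_t)^T$$
has mean $\mathrm{Id}$. By matrix Chernoff [23], its least eigenvalue is at least $1/2$, except with probability $ke^{-\Delta/(8\gamma^2)}$. Take a union bound over the slices. On the resulting event, the left side of (15) is at least $\|\mathcal F\|_2^2/(2\|\mathcal F\|_\infty)$ for $\mathcal F\ne0$, which proves (15). $\square$

Appendices C and D are deterministic on these events. This is why the adversary may depend on the sample and why the data can be reused.

## Appendix C: Analysis of the Three Updates

**Lemma 4.** *Assume (11)–(13), $\mathcal D-\mathcal A\in u\mathcal K_\rho$ and $\|\mathcal D-\mathcal Z\|_\infty\le b$. Then $\mathcal B=\mathrm{Fit}(\mathcal A,u,\mathcal Z,b)$ satisfies*
$$\|\mathcal B-\mathcal D\|_2^2\le C\Big(\nu^2+(\alpha+\theta)u^2+u\big(\sigma\bar\alpha+(\sigma+b)\theta\big)\Big).$$

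*Proof.* Put $\mathcal E=\mathcal D-\mathcal A$ and $\mathcal X=\mathcal B-\mathcal D$. Since $\mathcal D$ is feasible in (5), we have $\mathcal X\in2u\mathcal K_\rho$ and $\|\mathcal X\|_\infty\le2b$.

The indicator of $O^+$ is a feasible choice of weights. The optimality of $w$ therefore gives
$$\frac1m\sum_{t\in O^+}(1-w_t)r_t^2\le\eta^2:=\frac1m\sum_{t\in S}w_tr_t^2. \tag{16}$$
On $S$ we have $r=\mathcal E+\xi+\varepsilon$, and $\|\varepsilon\|_\Omega\le\nu$. By (3) and (13),
$$\eta\le\sqrt\alpha\,u+C\sigma\zeta+\nu.$$

The optimality of $\mathcal B$ gives $\|\mathcal X\|_{S\cup O^+}^2\le2\langle z-\mathcal D,\mathcal X\rangle_{S\cup O^+}$. Moreover,
$$z-\mathcal D=\xi+\varepsilon-wr\ \text{ on }S,\qquad z-\mathcal D=(1-w)r-\mathcal E\ \text{ on }O^+. \tag{17}$$
The inner product thus equals
$$\langle\xi,\mathcal X\rangle_\Omega+\langle\varepsilon,\mathcal X\rangle_S-\langle\xi,\mathcal X\rangle_{O^-}-\langle wr,\mathcal X\rangle_S+\langle(1-w)r-\mathcal E,\mathcal X\rangle_{O^+}.$$
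Bound the first term by (11) and the second by Cauchy–Schwarz. Each of the last three is a sum against $\alpha$-sparse weights, so weighted Cauchy–Schwarz applies together with (3), (13) and (16). We obtain
$$\tfrac12\|\mathcal X\|_S^2\le C\sigma\theta u+\nu\|\mathcal X\|_S+2\sqrt\alpha\,u\,\big(C\sigma\zeta+2\eta+\sqrt\alpha\,u\big).$$
Since $\sqrt\alpha\,\zeta\le\bar\alpha+\theta$, it follows that
$$\|\mathcal X\|_S^2\le C\big(\nu^2+\alpha u^2+\sigma u(\bar\alpha+\theta)\big).$$
Finally, $\|\mathcal X\|_{O^-}^2\le4\alpha u^2$ by (3), and $\|\mathcal X\|_2^2\le\|\mathcal X\|_\Omega^2+C\theta u(u+b)$ by (12). $\square$

**Lemma 5.** *If $\mathcal D$ is $k$-incoherent, then $\mathcal A=\mathrm{Orth}(\mathcal B)$ is $2k$-incoherent and*
$$\|\mathcal A-\mathcal D\|_2\le(1+\sqrt{2N})\|\mathcal B-\mathcal D\|_2.$$

*Proof.* Put $\Pi_n=U_nU_n^T$. Then $\Pi_n\preceq2Q$, which gives incoherence. Also $\mathrm{Id}-\Pi_n\preceq2(\mathrm{Id}-Q)$. Since $P_n$ is feasible in (6),
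$$\|(\mathrm{Id}-\Pi_n)\mathcal B\|_2^2\le2\|(\mathrm{Id}-P_n)\mathcal B\|_2^2\le2\|\mathcal B-\mathcal D\|_2^2.$$
The projectors $\Pi_n$ commute, so $\mathrm{Id}-\prod_n\Pi_n\preceq\sum_n(\mathrm{Id}-\Pi_n)$. Hence $\|\mathcal B-\mathcal A\|_2^2\le2N\|\mathcal B-\mathcal D\|_2^2$. $\square$

For Refit we need a property that survives the update. Say that $(\varphi_n)$ **controls** $\mathcal A$ if it is an envelope of $\mathcal D-\mathcal A$ and, with $\Phi=\sum_n\|\varphi_n\|_2$,
$$\|v\mathcal A\|_\infty\le2^N\gamma\big(\|v\mathcal D\|_2+2\sqrt k\,\Phi\big) \tag{18}$$
in every mode, for all $v$ with $|v|\le2\sqrt{k/I}$. For such $v$, Cauchy–Schwarz gives $\|v\mathcal X\|_2\le2\sqrt k\|\mathcal X\|_2$. Together with (1), this shows that a $2k$-incoherent $\mathcal A$ is controlled by every envelope of $\mathcal D-\mathcal A$.

**Lemma 6.** *Assume (8), (14) and (15). If $(\varphi_n)$ controls $\mathcal A$, then $\mathcal A^+=\mathrm{Refit}(\mathcal A)$ is controlled by*
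$$\varphi_n^+=K\Big((\nu+\sigma+\Phi)\mathbf1+\sum_{l\ne n}H_{nl}\varphi_l\Big),\qquad K=C\gamma^2\sqrt k.$$

*Proof.* Put $\mathcal E=\mathcal D-\mathcal A$ and fix a slice $(n,i)$. Every $q$ feasible in (7) satisfies
$$|(q\mathcal E)(x)|\le\sqrt k\Big(\|\varphi_n\|_2+\sum_{l\ne n}\varphi_l(x_l)\Big).$$
Consequently,
$$\frac1\Delta\sum_{t\in\Omega_{n,i}}|(q\mathcal E)(x_t)|\le f_{n,i}:=\sqrt k\Big(2\Phi+\sum_{l\ne n}(H_{nl}\varphi_l)(i)\Big). \tag{19}$$

Let $q$ now be the minimizer, and let $q^*$ be row $i$ of $P_n$. This row is feasible, and $q^*\mathcal D$ is slice $(n,i)$ of $\mathcal D$. Put $v=q-q^*$ and $\mathcal F_{n,i}=v\mathcal D$.

The residual of $q^*$ at a retained sample is $\xi+\varepsilon+q^*\mathcal E$. Comparing the objective values of $q$ and $q^*$ with the triangle inequality gives
$$\sum_{S\cap\Omega_{n,i}}|v\mathcal A|\le2\sum_{S\cap\Omega_{n,i}}|\xi+\varepsilon+q^*\mathcal E|+\alpha\Delta\|v\mathcal A\|_\infty.$$
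Restoring the deleted positions on the left costs at most another $\alpha\Delta\|v\mathcal A\|_\infty$. Now use $\mathcal F_{n,i}=v\mathcal A+v\mathcal E$ with (14), (15), (18) and (19):
$$\frac{\|\mathcal F_{n,i}\|_2}{2\gamma}\le C(\nu+\sigma)+4f_{n,i}+2^{N+1}\alpha\gamma\big(\|\mathcal F_{n,i}\|_2+2\sqrt k\,\Phi\big).$$
Since $\alpha\le c/\gamma^2$, the term in $\|\mathcal F_{n,i}\|_2$ on the right can be absorbed. Thus
$$\|\mathcal F_{n,i}\|_2\le C\gamma(\nu+\sigma+f_{n,i}). \tag{20}$$

Next, telescope:
$$\mathcal A^+-\mathcal D=-Q_1\cdots Q_N\mathcal E+\sum_nQ_1\cdots Q_{n-1}P_{n+1}\cdots P_N(Q_n-\mathrm{Id})\mathcal D.$$
The mode-$n$ slices of $(Q_n-\mathrm{Id})\mathcal D$ are the $\mathcal F_{n,i}$. By (1),
$$|(\mathcal A^+-\mathcal D)(x)|\le\gamma\sqrt k\,\Phi+\gamma\sum_n\|\mathcal F_{n,x_n}\|_2.$$
By (20), $(\varphi_n^+)$ is an envelope if the constant in $K$ is large enough.

It remains to check (18) for $\mathcal A^+$. With the same choice of constant,
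$$\|Q_n\mathcal A-\mathcal D\|_2\le\sqrt k\,\Phi+\Big(\frac1I\sum_i\|\mathcal F_{n,i}\|_2^2\Big)^{1/2}\le\Phi^+:=\sum_l\|\varphi_l^+\|_2.$$
For any $v$ with $|v|\le2\sqrt{k/I}$, applying (1) to the modes other than $n$ gives
$$\|v\mathcal A^+\|_\infty\le\gamma\|v(Q_n\mathcal A)\|_2\le\gamma\big(\|v\mathcal D\|_2+2\sqrt k\,\Phi^+\big).\qquad\square$$

**Lemma 7.** *Assume (8), (14) and (15). If $\mathcal A$ is $2k$-incoherent, then*
$$\|\mathrm{Refit}(\mathrm{Refit}(\mathcal A))-\mathcal D\|_\infty\le C\Lambda\big(\nu+\sigma+\|\mathcal A-\mathcal D\|_2\big).$$

*Proof.* Theorem 1 gives an envelope with $\Phi\le C_0\gamma\|\mathcal A-\mathcal D\|_2$, and this envelope controls $\mathcal A$. Put $T=\nu+\sigma+\Phi$. By Lemma 6 and (14), we can write
$$\varphi_l^+=a_l\mathbf1+\psi_l,\qquad0\le a_l\le2KT,\qquad\|\psi_l\|_2\le I^{-1/4}KT.$$
In particular, $\Phi^+\le3NKT$.

The rows of $H_{nl}$ sum to at most 2, and $\|\cdot\|_\infty\le\sqrt I\,\|\cdot\|_2$ on $\mathbb R^I$. Using (14) again,
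$$\|H_{nl}\varphi_l^+\|_\infty\le2a_l+\|\psi_l\|_2+\sqrt I\,I^{-1/4}\|\psi_l\|_2\le6KT.$$
A second application of Lemma 6 therefore gives an envelope bounded by $CK^2T$. Since $K^2\gamma\le C\Lambda$, the claim follows. $\square$

## Appendix D: Proofs of Theorems 2 and 3 and Corollary 1

**Proof of Theorem 2.** Work on the events of Lemmas 2 and 3, with $\rho=3k$. We have
$$(\Lambda\gamma\theta)^2=k^{6N-4}d_{3k}/m\le3^Nm_0/m. \tag{21}$$
So (8) makes $\alpha\gamma^2$, $\gamma^2\theta$ and $\Lambda\gamma\theta$ smaller than any prescribed constant. Also
$$\gamma\bar\alpha=\sqrt{\alpha\gamma^2}\,\sqrt{\alpha\log(e/\alpha)}\le1.$$

Suppose that a phase starts with $\|\mathcal Z-\mathcal D\|_\infty\le b$, as the first one does. By Lemma 5, step 2 produces a $2k$-incoherent $\mathcal A$ with error at most $\delta$.

For any such $\mathcal A$, Theorem 1 allows us to apply Lemma 4 with $u=C_0\gamma\delta$. Put $B=\sigma\bar\alpha+(\sigma+b)\theta$. By Lemmas 4 and 5, the next iterate is $2k$-incoherent, and its squared error is at most
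$$C\big(\nu^2+(\alpha+\theta)\gamma^2\delta^2+\gamma\delta B\big)\le\delta^2/4+C_1^2(\nu+\gamma B)^2.$$
This fixes $C_1$ and shows that step 3 preserves $\|\mathcal A-\mathcal D\|_2\le\delta$. Since $1/m\le\theta$, step 3 ends with
$$\delta\le C\big(\nu+\gamma\sigma\bar\alpha+\gamma(\sigma+b)\theta\big). \tag{22}$$

By Lemma 7 and (22), the new $\mathcal Z$ satisfies
$$\|\mathcal Z-\mathcal D\|_\infty\le C_2\Lambda(\nu+\sigma+\gamma\theta b)$$
for some constant $C_2$. Neither $C_1$ nor $C_2$ changes when the sample constant in (8) is increased. By (21), we may choose that constant so that $C_2\Lambda\gamma\theta\le1/2$. Step 4 then preserves the entrywise bound. After $j$ phases,
$$b\le2^{-j}\beta+2C_2\Lambda(\nu+\sigma). \tag{23}$$
This proves the theorem. $\square$

**Proof of Theorem 3.** **I.** Theorem 1(I) with $\varphi=\mathbf1$ gives $\mathcal D\in\beta\mathcal K_R$. Lemma 4 with $u=b=\beta$, together with $\alpha\le\bar\alpha$, gives
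$$\mathrm{RMSE}^2\le C\big(\nu^2+\beta(\beta+\sigma)(\bar\alpha+\theta)\big).$$

**II.** Insert (23) for $j-1$ phases into (22). This gives
$$\mathrm{RMSE}\le C\big(\nu+\gamma\sigma\bar\alpha+\Lambda\gamma\theta(\nu+\sigma)\big)+C\gamma\theta\,2^{-j}\beta.$$
By (21) and (8), this implies (9). $\square$

**Proof of Corollary 1.** Take $m=I^N$ and $\xi=0$. Let $O^+$ be the overwritten entries and $S$ the others. Equations (3), (16) and (17) are deterministic, and they give
$$\|z-\mathcal D\|_2\le C\big(\nu+\sqrt\alpha\,\|\mathcal D-\mathcal A\|_{\rm env}\big).$$
By Theorem 1 and Lemma 5, the next iterate has error at most $C\nu+C\sqrt\alpha\,\gamma\|\mathcal D-\mathcal A\|_2$. For small $c$, the second coefficient is at most $1/2$. $\square$

## Appendix E: Proof of Theorem 4

We compare $\mathcal D=0$, with an idle adversary, to a second tensor $\mathcal D'$. Suppose that an adversary for $\mathcal D'$ can make the two data distributions differ by at most $1/10$ in total variation. Then, under one of the two tensors, any estimator has error at least $\|\mathcal D'\|_2/2$ with probability at least $9/20$. In each construction below, the adversary does nothing if its budget would be exceeded.

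**I.** Let $\mathcal D'$ be the constant tensor $\nu/2$, and take $\varepsilon_t=-\nu/2$. This is allowed whenever all $|\Omega_{n,i}|\le2\Delta$, which has probability at least $9/10$.

**II and III.** Partition $[I]$ into $k$ equal blocks. Let $\mathcal H$ be the indicator that all $N$ coordinates lie in the same block. Then $\mathcal H$ is $k$-incoherent and $\|\mathcal H\|_2=1/\gamma$. Its support occupies a fraction $\gamma^{-2}$ of each slice. Take $\mathcal D'=s\mathcal H$, with $s=\sigma\alpha\gamma^2\le\beta$ in (II) and $s=\beta$ in (III).

At each sample in the support, the adversary applies a maximal coupling to turn the law $\mathcal N(s,\sigma^2)$ into $\mathcal N(0,\sigma^2)$. In (II), this changes the value with probability at most $\alpha\gamma^2/\sqrt{2\pi}$. In (III), we bound this probability by 1.

In both cases, the number of changed samples in a given slice is binomial with mean at most $\alpha\Delta/2$. Since $\alpha\Delta\ge CL$, Chernoff's bound shows that the changed set is $\alpha$-sparse with probability at least $9/10$. The resulting lower bound is $s/(2\gamma)$, as claimed. $\square$
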